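# Global kurtosis optimization with random references for MISO equalization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Blind equalizers are commonly obtained by maximizing the kurtosis contrast. With noise, too few sensors or a short equalizer, this contrast has local maxima of unequal quality. We show that the "fixed-point" iteration on reference contrasts nevertheless yields a global method. Let $d$ be the number of real equalizer parameters, and assume exact statistics and whitened observations. A Gaussian initial reference, two updates and one line search reach the global maximum within $\varepsilon K$, with probability at least $c(\varepsilon)d^{-1-\varepsilon}$. Here $K$ is a norm of the cumulant tensor. It is bounded independently of the channel and of $d$ for independent white sources with summable fourth-order cumulants, observed in Gaussian noise. The exponent $1$ cannot be lowered for this algorithm.

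We also prove that the local maxima of height at least $\varepsilon K$ lie in $O_\varepsilon(d)$ balls of radius $\varepsilon$, and we compute such balls from $O_\varepsilon(d^{2+\varepsilon})$ random references. The proofs rest on a bound for the norm of Gaussian matrix polynomials with bounded unfoldings, obtained from a quantum de Finetti argument. The constants depend only on $\varepsilon$, but are very large.

*Index Terms*—contrast function, reference system, global optimization, deflation, random matrices

## I. INTRODUCTION

### A. Generalities

Recovering a signal from an unknown convolutive mixture, without a training sequence, is a basic task in communications and array processing. In the multi-input/single-output (MISO) approach, one adjusts a filter so as to maximize the modulus of its output kurtosis. If the mixture is noise-free and invertible and the filter is unrestricted, every local maximum extracts a source [1], [2].

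Actual receivers have finite length and face noise and interference. The local maxima then differ in quality, and the result depends on the initialization [3]. The classical theory of this case is local. It describes the stationary points [4], compares the good ones with Wiener filters [5], and proves convergence from a sufficiently good starting point [6].

Reference-based contrasts [7], [8] replace the kurtosis by a cross-cumulant which is quadratic in the filter. Castella and Moreau [9] showed that updating the reference increases the kurtosis, for i.i.d. sources whose cumulants share one sign. They deduced that the limit points of their basic scheme are stationary. This leaves open which stationary point is reached, and at what cost the best one can be found.

Global results have come from the study of tensors. Recovery guarantees need structure, such as incoherence [10] or near-orthogonality. In the latter case, the dominant eigenvector of a random contraction is a standard tool [11], [12], and $d^{1+O(\eta)}$ contractions suffice at distance $\eta$ from an orthogonal tensor [12]. For an arbitrary channel and i.i.d. sources of one sign, the kurtosis maximum is the fourth power of a $2\to4$ norm. It can be approximated within $\varepsilon$ in time $d^{O(\varepsilon^{-2}\log d)}$ [13], or in time $d^{O(\varepsilon^{-2})}$ if the channel is known [14]. The schemes of [15], [16] have an exponent independent of $\varepsilon$. Their error, however, is $\varepsilon$ times the Frobenius norm of the tensor, which is of order $\sqrt d$ even for an ideal channel.

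In this paper, we analyze the reference-based iteration from a random start, with no structural assumption on the channel. Accuracy is measured against a norm $K$ of the exact cumulant tensor, which is bounded under the assumptions of Section II. The contributions are the following:

- $O_\varepsilon(d^{1+\varepsilon})$ random references find the global maximum within $\varepsilon K$, for sources which need not be i.i.d. or of one sign (Theorem 1);
- the local maxima above $\varepsilon K$ form only $O_\varepsilon(d)$ clusters of radius $\varepsilon$, and a list covering them is computed in polynomial time with an absolute exponent (Theorem 2);
- the norm of a random reference matrix is at most $2\log d$ times the kurtosis maximum, up to $o(K\log d)$ (Proposition 2).

The model is given in Section II, and the algorithm and main theorem in Section III. Section IV explains the proof. Section V treats all the local maxima, Section VI discusses cost and limitations, and Section VII concludes. The proofs are in the appendices.

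### B. Notations

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean or spectral norm, the Frobenius norm and the trace norm. A *dominant eigenvector* is a unit eigenvector for an eigenvalue of largest modulus. An *unfolding* of a tensor is a matrix obtained by splitting its indices into two nonempty groups. A tensor is *flat* if all its unfoldings have norm at most one.

We use Banach's theorem [17]: for a symmetric multilinear form $F$ on a real Euclidean space, the maximum of $|F(u_1,\dots,u_r)|$ over unit vectors equals the maximum of $|F(u,\dots,u)|$.

## II. MODEL AND ASSUMPTIONS

### A. Convolutive mixture

The $Q$ observed signals, real or complex, are

$$\mathbf x(n)=\sum_{p\in\mathbb Z}\mathbf M(p)\mathbf s(n-p)+\mathbf b(n).\tag{1}$$

The impulse response $\mathbf M$ is square-summable. It need not be invertible, and the number of sources is arbitrary.

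The equalizer has an arbitrary finite length $D$. We stack $D$ successive observations and whiten them on the range of their covariance. Separating real and imaginary parts if needed, an equalizer is then a vector $w\in\mathbb R^d$, with $d\le 2QD$, whose output $y(n)$ satisfies

$$\mathbb E|y(n)|^2=\|w\|^2.$$

The distance between two equalizers is therefore the root mean square difference of their outputs.

### B. Assumptions on the sources

**A1.** The sources are mutually independent, stationary, zero-mean and white with unit variance. They have finite fourth moments, and for every $i$,

$$\sum_{p,q,r\in\mathbb Z}\big|\mathrm{Cum}\{s_i(0),s_i(p)^*,s_i(q),s_i(r)^*\}\big|\le\kappa .$$

**A2.** The noise $\mathbf b$ is stationary, zero-mean, Gaussian and independent of the sources.

Here white means uncorrelated in time. Filtered versions of such sources are covered by changing $\mathbf M$. For i.i.d. sources with kurtoses $\kappa_i$, one can take $\kappa=\max_i|\kappa_i|$.

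## III. SEPARATION METHOD

### A. Contrast function

Let $f(w)=\mathrm{Cum}\{y,y^*,y,y^*\}$. This is a real quartic form, so $f(w)=T(w,w,w,w)$ for a unique real symmetric tensor $T$. We wish to maximize $|f|$ on the unit sphere.

To a reference filter $v$, with output $z$, we associate the *reference matrix*

$$C(v)=T(\cdot,\cdot,v,v).$$

For real signals, $w^TC(v)w$ is the reference contrast $\mathrm{Cum}\{y,y^*,z,z^*\}$ of [8], [9]. For complex signals, it is the symmetrized version

$$\tfrac23\mathrm{Cum}\{y,y^*,z,z^*\}+\tfrac13\Re\,\mathrm{Cum}\{y,y,z^*,z^*\}.$$

With $(e_k)$ the canonical basis, we set $\bar C=\sum_kC(e_k)$ and

$$\lambda(T)=\max_{\|u\|=1}\|C(u)\|,\qquad K(T)=\max\Big\{\|\bar C\|,\ \max_{U\text{ unfolding of }T}\|U\|\Big\}.\tag{2}$$

By Banach's theorem, $\lambda$ is the global maximum of $|f|$. The norm $K$ is computable and satisfies $\lambda\le K$. The assumptions of Section II serve to bound it.

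*Lemma 1:* Under A1–A2, $K(T)\le8\kappa$ for every channel and every equalizer length. For real signals, $K(T)\le\kappa$.

### B. Optimization algorithm

> **Algorithm Alg.A**
>
> - Draw $v_0$ from the standard Gaussian law on $\mathbb R^d$.
> - *(U)* For $k=0,1$, let $v_{k+1}$ be a dominant eigenvector of $C(v_k)$.
> - *(L)* Return a unit vector $w$ maximizing $|f|$ in the span of $v_1$ and $v_2$.

Step *(U)* is the "fixed-point" update of [8], the limiting case $l_{\max}=\infty$ of the schemes in [9]. Step *(L)* is one exact line search on the kurtosis, as in [18]. Our main result is proved in Appendix A.

*Theorem 1:* For every $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ such that, for every $d$ and every real symmetric tensor $T$ of order four on $\mathbb R^d$, the output of **Alg.A** satisfies

$$\mathbb P\big\{|f(w)|\ge\lambda(T)-\varepsilon K(T)\big\}\ \ge\ c(\varepsilon)\,d^{-1-\varepsilon}.\tag{3}$$

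Under A1–A2, the best of $O_\varepsilon(d^{1+\varepsilon})$ runs is thus within $8\varepsilon\kappa$ of the global maximum, with probability at least $0.99$.

### C. Comments

For the sources considered in [9], neither the symmetrization nor step *(L)* is needed.

*Corollary 1:* Assume A1–A2, with i.i.d. sources whose kurtoses have the same sign. Start from a standard Gaussian $v_0$. Let $v_{k+1}$ maximize $|\mathrm{Cum}\{y,y^*,z,z^*\}|$ on the unit sphere, where $z$ is the output of $v_k$. With probability at least $c(\varepsilon)d^{-1-\varepsilon}$, one has $|f(v_k)|\ge\lambda-16\varepsilon\kappa$ for all $k\ge1$.

The exponent $1$ in (3) cannot be replaced by a smaller constant. Take $\mathbf x=\mathbf s$ and $D=1$, with $d$ real sources of kurtoses $\kappa_1=a>0$ and $\kappa_i=b>0$ for $i>1$. From $v_0=\xi$, the algorithm returns $\pm e_i$, where $i$ maximizes $\kappa_i\xi_i^2$. For fixed $\delta\in(0,1)$ and $t=2(1-\delta)\log d$,

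$$\mathbb P\{i=1\}\le\mathbb P\{a\xi_1^2\ge bt\}+\mathbb P\{\max_{i>1}\xi_i^2\le t\}\le2d^{-(1-\delta)b/a}+e^{-d^{\delta-o(1)}}.\tag{4}$$

For $a=1$ and $b=1-2\varepsilon$, we have $K=\lambda=1$, and the probability in (3) is at most $d^{-1+2\varepsilon+o(1)}$. In terms of the limiting exponent, no channel is therefore harder for **Alg.A** than the identity channel.

## IV. CONVERGENCE ISSUES

### A. Validity of algorithm Alg.A

The first point is that a random reference has a fair chance of acting like the best one. The definitions (2) make sense for any tensor which is symmetric in its first two indices and in its last two. We call such a tensor *pair-symmetric*.

*Proposition 1:* Let $T$ be real and pair-symmetric with $K(T)\le1$. Let $u$ be a unit vector with $\|C(u)\|=\lambda$, and let $\xi$ be standard Gaussian. For $\varepsilon\in(0,1)$, with probability at least $c(\varepsilon)d^{-1-\varepsilon}$, every dominant eigenvector $w$ of $C(\xi)$ satisfies $|w^TC(u)w|\ge\lambda-\varepsilon$.

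Indeed, with probability close to $1/d$, the component of $\xi$ along $u$ slightly exceeds $\sqrt{2\log d}$. It creates an eigenvalue of modulus slightly above $2\lambda\log d$. The difficulty is to show that the rest of $\xi$ creates no larger one.

We state this for any degree $h$, the case needed being $h=2$. The Wick product $:\!\xi_{k_1}\cdots\xi_{k_h}\!:$ is the part of the monomial orthogonal to polynomials of lower degree. Thus $:\!\xi_k\xi_l\!:\ =\xi_k\xi_l-\delta_{kl}$.

*Proposition 2:* For every integer $h\ge1$ and every $\varepsilon>0$, there is $d_0$ with the following property. Let $d\ge d_0$ and $d'\le d^2$. Let $T_{k_1\dots k_h}$, $1\le k_i\le d'$, be real symmetric $d\times d$ matrices, invariant under permutation of the $k_i$, which form a flat tensor of order $h+2$. For $\xi$ standard Gaussian in $\mathbb R^{d'}$, set

$$X=\sum T_{k_1\dots k_h}:\!\xi_{k_1}\cdots\xi_{k_h}\!:\,,\qquad\lambda=\max_{\|u\|=1}\Big\|\sum T_{k_1\dots k_h}u_{k_1}\cdots u_{k_h}\Big\|.$$

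Then, with probability at least $1-\varepsilon$,

$$\|X\|\le(\lambda+\varepsilon)(2\log d)^{h/2}.\tag{5}$$

Diagonal matrices show that the leading constant cannot be improved. The proof, given in Appendix B, views $X$ as an operator on polynomials of degree $n$, that is, on symmetric tensors with $n$ slots. A de Finetti theorem replaces such tensors by products of vectors, on which $X$ is controlled by $\lambda$. The usual entropy argument requires $n\gg\log d$, whereas (5) requires $n=\delta\log d$ for arbitrarily small $\delta$. We close this gap by showing that, for flat observables, the slots can be approximately copied.

### B. Related results

The noncommutative Khintchine inequality gives (5) with a multiple of the unfolding norms in place of $\lambda$ [19]. In Proposition 1 it would yield an exponent of order $K/\lambda$, which is unbounded.

Its refinements [19]–[21] improve on it when a further parameter, measuring commutativity, is small. No such smallness is assumed here. For $h=1$, $\lambda^2$ is the weak variance, which is known to control the logarithmic term for matrices with independent entries [22]. Proposition 2 obtains this, to leading order, for every flat covariance structure. Operators on Fock spaces are also used for matrix concentration in [21].

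De Finetti theorems with $O(\log d)$ slots are due to [23], [24], and the entropy step below is that of [24]. The copying map is Petz's recovery map [25], and recovery maps were used to build extensions of states in [26]. The smoothing step is taken from [27].

## V. IMPROVEMENTS: EXTRACTION OF SEVERAL SOURCES

### A. Deflation on the cumulants

By (4), restarts alone need about $d^{b/a}$ runs to find a source whose kurtosis is $b/a$ times smaller than the others. Subtracting extracted signals from the data is not exact when the channel is noisy or not invertible. We subtract rank-one terms from the tensor instead. The residual tensors may have either sign, which Theorem 1 allows.

Rescale $T\neq0$ so that $K(T)=1$. Fix $\gamma\in(0,1)$, and write $f_j(w)=T_j(w,w,w,w)$.

> **Algorithm Alg.B**
>
> Set $T_0=T$. For $j=1,2,\dots$, repeat *(S)*, *(G)*, *(D)*:
>
> - *(S)* Run **Alg.A** $\lceil c_1(\gamma)d^{1+\gamma}\rceil$ times on $T_{j-1}$ and keep the best output $w$. If $|f_{j-1}(w)|<\gamma$, set $m=j-1$ and stop.
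> - *(G)* While $r=T_{j-1}(\cdot,w,w,w)-f_{j-1}(w)w$ has $\|r\|^2>\gamma^2/(2d)$, replace $w$ by a unit maximizer of $|f_{j-1}|$ in the span of $w$ and $r$.
> - *(D)* Set $w_j=w$, $a_j=f_{j-1}(w_j)$ and $T_j=T_{j-1}-a_jw_j^{\otimes4}$.

*Proposition 3:* The algorithm stops with $m\le d/\gamma^2$, and each step *(G)* takes at most $9d/\gamma^2$ line searches. Moreover,

$$\sum_{j=1}^ma_j^2\,w_jw_j^T\preceq4I.\tag{6}$$

For a suitable $c_1(\gamma)$, one has $\lambda(T_m)\le2\gamma$ with probability at least $0.99$.

The bound on $m$ is the usual argument for greedy decompositions [15]. Inequality (6) comes from subtracting at nearly stationary points. It keeps $K(T_j)$ bounded however many terms are removed.

### B. Listing the local maxima

Given $\varepsilon\in(0,1)$, run **Alg.B** with $\gamma=\varepsilon^3/100$. Join $i$ and $j$ by an edge when $|w_i^Tw_j|\ge\gamma^4/16$. For each connected set $S$ of at most $16/\gamma^4$ vertices, take an $\varepsilon/2$-net of the unit sphere of $\mathrm{span}\{w_j:j\in S\}$, with at most $(5/\varepsilon)^{|S|}$ points. Let $\mathcal L$ be the union of these nets.

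*Theorem 2:* For every nonzero real symmetric tensor $T$ of order four on $\mathbb R^d$, the list $\mathcal L$ has $O_\varepsilon(d)$ elements. It is obtained from $O_\varepsilon(d^{2+\varepsilon})$ runs of **Alg.A** and $O_\varepsilon(d^2)$ further line searches. With probability at least $0.99$, every local maximizer $w$ of $|f|$ on the unit sphere with $|f(w)|\ge\varepsilon K(T)$ is within distance $\varepsilon$ of $\mathcal L$.

In particular, these maximizers always lie in $O_\varepsilon(d)$ balls of radius $\varepsilon$. The identity channel shows that the order $d$ is optimal. A comparison with Wiener filters, of the type given in [5], yields the following consequence.

*Corollary 2:* Assume A1–A2 with i.i.d. sources of any signs. On the event of Theorem 2, the following holds for all $i$ and $p$ simultaneously. Suppose that $k=|\kappa_i|/\kappa\ge16\varepsilon$, and that the length-$D$ Wiener equalizer for $s_i(n-p)$ has mean square error $e\le k/8$. Then some filter in $\mathcal L$ estimates $s_i(n-p)$, up to a scalar gain, with root mean square error at most $\sqrt{e+2e^2/k}+\varepsilon$.

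These results are proved in Appendix C.

## VI. COMPUTATIONAL LOAD AND LIMITATIONS

Given $T$, and counting eigendecompositions as cubic, one run of **Alg.A** costs $O(d^4)$ operations. Theorem 1 then costs $O_\varepsilon(d^{5+\varepsilon})$ operations and Theorem 2 costs $O_\varepsilon(d^{6+\varepsilon})$.

The constants given by our proof are far too large to predict behavior at practical lengths, and we report no simulations. Some growth is unavoidable. The fourth power of any $2\to4$ norm is, up to scale, the kurtosis maximum of a model (1), and computing it to inverse polynomial precision is NP-hard [13]. Hence $1/c(\varepsilon)$ is not polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The error in (3) is additive, so the result is void when $\lambda\le\varepsilon K$. If the algorithm uses an estimate $T+E$, the guarantee becomes $\lambda(T)-\varepsilon K(T)-3K(E)$. We do not study the sample size this requires, nor the schemes of [9] with finitely many inner gradient steps.

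## VII. CONCLUSION

Reference contrasts were introduced to make the local optimization of the kurtosis faster. We have shown that, up to an additive error $\varepsilon K$, they also solve the global problem with an almost linear number of random references. Combined with a deflation on the cumulants, they locate every local maximum above that level. Under A1–A2, these guarantees are uniform over channels, noise levels and equalizer lengths.

## APPENDIX A
## PROOF OF THEOREM 1

### A. Proof of Lemma 1

Consider any tensor of the form

$$T(w_1,w_2,w_3,w_4)=\sum_{j,k,l,m}c_{jklm}(Gw_1)_j(Gw_2)_k(Gw_3)_l(Gw_4)_m.\tag{7}$$

Assume that $\|G\|\le1$ and that the sum of $|c_{jklm}|$ over any three indices is at most $\kappa$. We claim that $K(T)\le\kappa$.

Each unfolding of $c$ has absolute row and column sums at most $\kappa$, hence norm at most $\kappa$. Multiplying by tensor powers of $G$ preserves this bound. Next, $\bar C=G^TMG$ with $M_{jk}=\sum_{l,m}c_{jklm}(GG^T)_{lm}$. Since $|(GG^T)_{lm}|\le1$, the same argument applies to $M$.

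In model (1), let $g=Gw$ be the global filter, indexed by source and delay. Whiteness gives $\|g\|^2\le\mathbb E|y|^2=\|w\|^2$. For real signals, multilinearity of cumulants gives (7), with $c$ the array of source cumulants. Its sums are bounded by A1 and stationarity.

For complex signals, split each $g_j$ into real and imaginary parts. Each cumulant gives $16$ real coefficients of no larger modulus, so the sums are at most $8\kappa$. Symmetrizing the array, fully or within pairs, preserves this bound. ∎

### B. Proof of Proposition 1

We may assume $\lambda>\varepsilon$. Put $\eta=\varepsilon^2/5$ and $L=2\log d$. The terms $o(1)$ below tend to zero as $d\to\infty$, uniformly in $T$.

Let $\Pi$ project onto the eigenvectors of $C(u)$ whose eigenvalues exceed $\eta$ in modulus. Since $\|C(u)\|_F\le1$, its rank is at most $\eta^{-2}$.

Take independent standard Gaussian $\zeta\in\mathbb R^d$ and $s\in\mathbb R$, and put $t=s-u^T\zeta$. Then $\xi=\zeta+tu$ is standard Gaussian, and

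$$C(\xi)=C(\zeta)+2t\,T(\cdot,\cdot,\zeta,u)+t^2C(u).\tag{8}$$

As $K(T)\le1$, we have $\mathbb E\|T(\cdot,\cdot,\zeta,u)\|_F^2\le1$. For a unit vector $e$, we also have

$$\mathbb E\|C(\zeta)e\|^2=\|\bar Ce\|^2+2\|T(\cdot,e,\cdot,\cdot)\|_F^2\le3.$$

Apply Markov's inequality, and Proposition 2 to $C(\zeta)-\bar C$. For large $d$, with probability at least $1/2$,

$$\|C(\zeta)\|\le(\lambda+\eta)L,\qquad\max\big\{|u^T\zeta|,\ \|T(\cdot,\cdot,\zeta,u)\|,\ \|C(\zeta)\Pi\|\big\}\le L^{1/4}.$$

Independently, $s^2\ge(1+2\varepsilon/3)L$ with probability at least $2d^{-1-\varepsilon}$. Assume both events, so that $t^2\ge(1+\varepsilon/2)L$.

Testing (8) on a dominant eigenvector of $C(u)$ gives $\|C(\xi)\|/t^2\ge\lambda-o(1)$. Now let $w$ be a dominant eigenvector of $C(\xi)$, and put $q=|w^TC(u)w|$. Since $q\le\lambda\|\Pi w\|^2+\eta$,

$$|w^TC(\zeta)w|\le(1-\|\Pi w\|^2)(\lambda+\eta)L+2L^{1/4}\le(\lambda-q+2\eta)L+2L^{1/4}.$$

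Inserting this in (8) yields

$$\lambda\le q+\frac{\lambda-q+2\eta}{1+\varepsilon/2}+o(1).$$

Thus $\lambda-q\le4\eta/\varepsilon+o(1)\le\varepsilon$ for $d\ge d_1(\varepsilon)$.

For $d<d_1(\varepsilon)$, the vector $\hat\xi=\xi/\|\xi\|$ is within $\varepsilon/4$ of $u$ with probability bounded below in terms of $\varepsilon$. Then $\|C(\hat\xi)-C(u)\|\le\varepsilon/2$, which again gives $q\ge\lambda-\varepsilon$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Normalize $K(T)=1$. On the event of Proposition 1, Banach's theorem in the span of $v_1,v_2$ gives

$$|f(w)|\ge|T(v_2,v_2,v_1,v_1)|=\|C(v_1)\|\ge|T(u,u,v_1,v_1)|\ge\lambda-\varepsilon.$$

This proves Theorem 1.

For the corollary, let $T'$ be the pair-symmetric tensor of $\mathrm{Cum}\{y,y^*,z,z^*\}$. By Part A, $K(T')\le8\kappa$. If $g,g'$ are the global filters of $w,v$, then $T'(w,w,v,v)=\sum_j\kappa_j|g_j|^2|g'_j|^2$. As the $\kappa_j$ have one sign,

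$$2|T'(w,w,v,v)|\le|f(w)|+|f(v)|.\tag{9}$$

Hence $\lambda(T')=\lambda$. Proposition 1 gives $|T'(v_1,v_1,u,u)|\ge\lambda-8\varepsilon\kappa$, and (9) gives $|f(v_1)|\ge\lambda-16\varepsilon\kappa$. As in [9], (9) also shows that $|f(v_k)|$ is nondecreasing for $k\ge1$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

### A. Lemma

Let $\mathsf A,\mathsf B$ be finite-dimensional complex Hilbert spaces. A *state* is a positive semidefinite operator of trace one. A *quantum channel* is a completely positive trace-preserving map. It is *measure-and-prepare* if it measures its input and outputs a state depending only on the outcome. All channels below act as the identity on $\mathsf A$.

For a state $\rho$ on $\mathsf A\otimes\mathsf B^{\otimes m}$, the factors $\mathsf B$ are called *slots*. We write $\rho_k$ for the marginal on $\mathsf A$ and the first $k$ slots.

*Lemma 2:* For all $\eta,\delta>0$ there is $m_0$ with the following property. Let $m\ge\max(m_0,\delta\log\dim\mathsf A)$, and let $\rho$ be invariant under permutations of the slots. Let $O$ be Hermitian on $\mathsf A\otimes\mathsf B$, with

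$$\|O\|\le1,\qquad\|\mathrm{tr}_{\mathsf A}O^2\|\le1,\qquad\|\mathrm{tr}_{\mathsf B}O^2\|\le1.\tag{10}$$

Then some measure-and-prepare channel $\mathcal E$ from $\mathsf B^{\otimes m}$ to $\mathsf B$ satisfies $|\mathrm{tr}\,O(\rho_1-\mathcal E\rho)|\le\eta$.

*Proof:* By a small perturbation, it suffices to obtain the error $3\eta/4$ for invertible $\rho$. Choose integers $t,J,R\ge2$ such that, with $\theta=2/\sqrt{R\delta}$,

$$8t^{-1/4}\le\eta/4,\qquad\sqrt{t/J}\le\eta/4,\qquad2\sqrt{6\theta}\le\eta/4.$$

Put $\ell=R^J$, $m_0=t\ell$ and $\sigma_k=I_{\mathsf A}\otimes\mathrm{tr}_{\mathsf A}\rho_k$.

*1) Domination.* We construct $\rho'$ on $\mathsf A\otimes\mathsf B^{\otimes\ell}$ such that

$$0\preceq\rho'\preceq t\sigma_\ell,\qquad\mathrm{tr}\rho'\le1,\qquad\|\rho'-\rho_\ell\|_1\le4t^{-1/4}.\tag{11}$$

Let $\Delta$ be the positive part of $\rho_\ell-t\sigma_\ell$, and let $\Pi$ project onto its range. Then $\mathrm{tr}\,\sigma_\ell\Pi\le1/t$.

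Write $\rho$ as a marginal of a unit vector $\Psi=\sum_ae_a\otimes\Psi_a$, with $(e_a)$ an orthonormal basis of $\mathsf A$. Take $t$ disjoint blocks of $\ell$ slots. Let $\Pi^i=\sum e_ae_b^*\otimes\Pi^i_{ab}$ be the copy of $\Pi$ acting on $\mathsf A$ and block $i$. For $i\ne j$, the entries of $\Pi^i$ commute with those of $\Pi^j$. By the Cauchy–Schwarz inequality and the symmetry of $\rho$,

$$|\langle\Psi,\Pi^i\Pi^j\Psi\rangle|=\Big|\sum_{a,b,c}\langle\Pi^j_{cb}\Psi_a,\Pi^i_{ab}\Psi_c\rangle\Big|\le\sum_{a,b,c}\|\Pi^i_{ab}\Psi_c\|^2=\mathrm{tr}\,\sigma_\ell\Pi.$$

It follows that $\mathrm{tr}\Delta\le\mathrm{tr}\,\rho_\ell\Pi\le\|t^{-1}\sum_i\Pi^i\Psi\|\le\sqrt{2/t}$.

Following [27], put $Y=t\sigma_\ell+\Delta\succeq\rho_\ell$, $F=(t\sigma_\ell)^{1/2}Y^{-1/2}$ and $\rho'=F\rho_\ell F^*$. Then $\|F\|\le1$ and $\rho'\preceq t\sigma_\ell$. With $H=I-(F+F^*)/2\succeq0$,

$$\|\rho_\ell^{1/2}-F\rho_\ell^{1/2}\|_F^2\le2\,\mathrm{tr}\,\rho_\ell H\le2\,\mathrm{tr}\,YH=2\,\mathrm{tr}\big(Y-Y^{1/2}(t\sigma_\ell)^{1/2}\big)\le2\,\mathrm{tr}\Delta.$$

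The last step uses $Y^{1/2}\succeq(t\sigma_\ell)^{1/2}$. Hence $\|\rho'-\rho_\ell\|_1\le2\sqrt{2\,\mathrm{tr}\Delta}$, which gives (11).

*2) Copying.* On Hermitian operators on $\mathsf A\otimes\mathsf B^{\otimes k}$, use the Euclidean norm

$$\|W\|_{(k)}^2=\mathrm{tr}\big(W\sigma_k^{-1/2}W\sigma_k^{-1/2}\big).$$

Let $\mathcal P$ be the partial trace from $Rk$ slots to $k$ slots. Its adjoint for these norms is

$$\mathcal RW=\sigma_{Rk}^{1/2}\big(\sigma_k^{-1/2}W\sigma_k^{-1/2}\otimes I\big)\sigma_{Rk}^{1/2}.$$

This is a quantum channel from $k$ slots to $Rk$ slots. The map $\mathcal R\mathcal P$ is self-adjoint and contracts the trace norm, so its eigenvalues are at most one. Thus $\mathcal P$ and $\mathcal R$ are contractions for the Euclidean norms, and

$$\|W-\mathcal R\mathcal PW\|_{(Rk)}^2\le\|W\|_{(Rk)}^2-\|\mathcal PW\|_{(k)}^2.$$

The numbers $\|\rho'_k\|_{(k)}^2$, for $k=1,R,\dots,R^J$, are therefore nondecreasing. By (11), the last is at most $t$. Hence one of these $k<R^J$ satisfies

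$$\|\rho'_{Rk}-\mathcal R\rho'_k\|_{(Rk)}^2\le t/J.$$

Let $O_j$ be $O$ acting on $\mathsf A$ and slot $j\le Rk$. Its squared dual norm is

$$\mathrm{tr}\big(O_j\sigma_{Rk}^{1/2}O_j\sigma_{Rk}^{1/2}\big)\le\mathrm{tr}\big(\sigma_{Rk}O_j^2\big)\le\|\mathrm{tr}_{\mathsf A}O^2\|\le1.$$

Using (11) twice, we obtain

$$|\mathrm{tr}\,O\rho_1-\mathrm{tr}\,O_j\mathcal R\rho_k|\le8t^{-1/4}+\sqrt{t/J}\le\eta/2.\tag{12}$$

Now apply $\mathcal R$ to each of $\lfloor m/k\rfloor$ disjoint blocks of $k$ slots. This produces at least $Rm/2$ new slots. By (12), the marginal $\pi_j$ on $\mathsf A$ and any new slot $j$ satisfies $|\mathrm{tr}\,O(\rho_1-\pi_j)|\le\eta/2$.

*3) Measurement.* Let $g$ be a standard complex Gaussian vector in $\mathsf B$. Since $\mathbb E\,gg^*=I$, the operators $gg^*$ define a measurement. Apply it to the new slots in turn, and let $\omega_j$ be the conditional state of $\mathsf A$ after $j$ outcomes.

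The mean relative entropy of $\omega_j$ with respect to $\omega_{j-1}$ equals the decrease of the mean von Neumann entropy. These decreases sum to at most $\log\dim\mathsf A$, so one of them is at most $2/(R\delta)$. For that $j$, Pinsker's inequality gives $\mathbb E\|\omega_j-\omega_{j-1}\|_1\le\theta$.

Define $\mathcal E$ as follows: copy the blocks, measure the first $j-1$ new slots, and prepare the conditional state of slot $j$. For an operator $W$ on $\mathsf A\otimes\mathsf B$, write $W(g)=(I\otimes g^*)W(I\otimes g)$. Given the first $j-1$ outcomes, the contributions to $\pi_j(g)$ and $(\mathcal E\rho)(g)$ are $\omega_j$ and $\omega_{j-1}$, each multiplied by the conditional density of the outcome $g$. Therefore

$$\mathbb E_g\|\pi_j(g)-(\mathcal E\rho)(g)\|_1\le\theta.\tag{13}$$

Write $O=\sum O_{ab}\otimes e_ae_b^*$, now in a basis of $\mathsf B$, and put $\hat O(g)=\sum O_{ab}(\bar g_ag_b-\delta_{ab})$. Then $\mathrm{tr}\,OW=\mathbb E_g\mathrm{tr}\,\hat O(g)W(g)$ for every $W$. For a unit vector $\Phi=\sum_c\Phi_c\otimes e_c$,

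$$\hat O(g)\sum_c\bar g_c\Phi_c=\sum_{a,b,c}O_{ab}\Phi_c:\!\bar g_ag_b\bar g_c\!:\ +\sum_{a,b}\bar g_aO_{ab}\Phi_b.$$

The two terms are orthogonal. Their mean squares are at most $2\|\mathrm{tr}_{\mathsf B}O^2\|$ and $\|O\|^2$. Consequently $\mathbb E_g\mathrm{tr}\,\hat O(g)^2\pi(g)\le3$ for every state $\pi$.

Split $\hat O(g)$ according to whether its eigenvalues exceed $s$ in modulus. With (13), this gives

$$|\mathrm{tr}\,O(\pi_j-\mathcal E\rho)|\le s\theta+6/s.$$

For $s=\sqrt{6/\theta}$, the right side is at most $\eta/4$. ∎

### B. Proof of Proposition 2

Assume $T\ne0$ and $\varepsilon\le1$. Put $\Lambda=\lambda^{2/h}\le1$, $\Lambda'=\Lambda+2\varepsilon$ and $Z=|X|^{2/h}$. Choose an integer $q$ so large that $r=hq$ satisfies $(r+1)^{1/r}\le1+\varepsilon/2$. Define $\delta>0$ by $(3\delta/\varepsilon)\log(4/\varepsilon)=\varepsilon/8$. These choices do not depend on $T$ or $d$.

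*1) Action on polynomials.* We recall standard facts on Gaussian spaces [28]. Let $\mathsf A=\mathbb C^d$ and $\mathsf B=\mathbb C^{d'}$. The square-integrable $\mathsf A$-valued functions of $\xi$ form the orthogonal sum of the Hermite spaces $\mathcal H_n\simeq\mathsf A\otimes\mathrm{Sym}^n\mathsf B$. Let $P_n$ be the projectors and $\mathcal N=\sum nP_n$. For polynomials,

$$\langle\phi,\mathcal N\psi\rangle=\sum_k\mathbb E\,(\partial_k\phi)^*\partial_k\psi.$$

Multiplication by a Wick product is the sum of $2^h$ normally ordered products of creation and annihilation operators. On $\mathcal H_n$, this reads

$$X=\sum_{J\subseteq\{1,\dots,h\}}\beta_{n,J}\,S\,(V_J\otimes I).\tag{14}$$

Here $S$ is the average over permutations of the slots. The operator $V_J:\mathsf A\otimes\mathsf B^{\otimes(h-|J|)}\to\mathsf A\otimes\mathsf B^{\otimes|J|}$ is an unfolding of $T$: it reads $h-|J|$ slots and writes $|J|$ slots. The coefficients satisfy $0\le\beta_{n,J}\le(n+h)^{h/2}$ and $\beta_{n,J}=n^{h/2}(1+O(1/n))$. In particular,

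$$\|X^qP_n\|^2\le\big(4(n+r)\big)^r.\tag{15}$$

Consider the product of $2q$ matrices $T_{k_1\dots k_h}$, viewed as a tensor with $2r$ indices $k$ and two matrix indices. Let $O$ be its average over all permutations of the $2r$ indices. These permutations include the reversal of the product, so $O$ is symmetric in the matrix indices too. We regard $O$ as a real symmetric operator on $\mathsf A\otimes\mathsf B^{\otimes r}$.

Expand $P_nX^{2q}P_n$ by (14). There are $\binom{2r}{r}$ terms, one for each choice of the $r$ indices that are written. Express each inner $S$ as the mean of an independent random permutation. Every resulting product is a contraction. With probability $1-O_r(1/n)$, no slot written by one factor is read by a later one. In that case the product reads $r$ original slots and writes $r$ new ones, and the outer symmetrizations make their positions irrelevant. Summing the terms gives, on $\mathcal H_n$,

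$$\Big\|n^{-r}P_nX^{2q}P_n-\binom{2r}{r}S(O\otimes I)S\Big\|=O_r(1/n).\tag{16}$$

*2) Use of Lemma 2.* Contracting two flat tensors along one index gives a flat tensor. Indeed, given an unfolding of the result, we can name the two tensors so that the first carries a row index and the second a column index. The unfolding is then $(U_1\otimes I)(I\otimes U_2)$, where $U_1,U_2$ are unfoldings of the two tensors.

It follows that $O$ is flat. The partial traces of $O^2$ have the form $UU^*$ with $U$ an unfolding of $O$. So (10) holds when any one slot plays the role of $\mathsf B$ and all the other factors play the role of $\mathsf A$.

Next we bound $O$ on a product $w\otimes u_1\otimes\dots\otimes u_r$ of complex unit vectors. Its value there is $F(\bar u_1,u_1,\dots,\bar u_r,u_r)$, where $F$ is the real symmetric $2r$-linear form with

$$F(x,\dots,x)=w^*\Big(\sum T_{k_1\dots k_h}x_{k_1}\cdots x_{k_h}\Big)^{2q}w.$$

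By symmetry, $F(\bar u,u,\dots)=F(\Re u,\Re u,\dots)+F(\Im u,\Im u,\dots)$. Banach's theorem therefore bounds the value by $\lambda^{2q}=\Lambda^r$.

Let $n\ge\delta\log d$, and let $\Psi\in\mathcal H_n$ be a unit vector. Form $r$ groups of $\lfloor n/r\rfloor$ slots, and evaluate $O$ on $\mathsf A$ and one slot of each group. Apply Lemma 2 to the groups in turn, with $\eta=\varepsilon^r/(2r)$. At each step, the role of $\mathsf A$ is played by $\mathsf A$, the slots already prepared, and one slot of each later group. This space has dimension at most $d^{2r}$, so the lemma applies for large $d$ with parameter $\delta/(4r^2)$. Each channel acts on its own group only, and preserves the symmetry within the later groups.

The final state is a mixture of product states. Hence $\langle\Psi,(O\otimes I)\Psi\rangle\le\Lambda^r+\varepsilon^r/2$. Combining this with (16), and using (15) for $n<\delta\log d$, we get for large $d$ and all $n$

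$$\|X^qP_n\|^2\le\big(4(\Lambda+\varepsilon)n+5\delta\log d\big)^r.\tag{17}$$

*3) An operator inequality.* The operator $X^q$ changes the degree by one of $r+1$ amounts. Thus $\|X^q\psi\|^2\le(r+1)\sum_n\|X^qP_n\psi\|^2$. By (17) and the choice of $r$,

$$\|Z^{r/2}\psi\|\le\|G^{r/2}\psi\|,\qquad G=4\Lambda'\mathcal N+10\delta\log d.$$

This holds for polynomials $\psi$, and by closure on the domain of $G^{r/2}$. Heinz's inequality [29] states that such a bound between nonnegative self-adjoint operators is inherited by their powers of exponent in $[0,1]$. With exponent $1/r$, we obtain

$$\mathbb E\,\psi^*Z\psi\le4\Lambda'\sum_k\mathbb E\|\partial_k\psi\|^2+10\delta\log d\ \mathbb E\|\psi\|^2.\tag{18}$$

*4) Moments.* Let $M_j=\mathbb E\,\mathrm{tr}Z^j$, and let $p\ge1$ be an integer. In an eigenbasis of $X$, with eigenvalues $x_a$,

$$(\partial_kX^p)_{ab}=(\partial_kX)_{ab}\int_0^1p\big(sx_a+(1-s)x_b\big)^{p-1}ds.$$

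Apply the Cauchy–Schwarz inequality to the integral, and then use $\mathcal NX=hX$:

$$\sum_k\mathbb E\|\partial_kX^p\|_F^2\le\frac{p^2}{2p-1}\sum_k\mathbb E\,\mathrm{tr}\big(\partial_kX\,\partial_kX^{2p-1}\big)=\frac{hp^2}{2p-1}M_{hp}\le\frac{h(p+1)}2M_{hp}.$$

Summing (18) over the columns of $X^p$ now gives

$$M_{hp+1}\le\big(2\Lambda'h(p+1)+10\delta\log d\big)M_{hp}.$$

The ratios $M_{j+1}/M_j$ are nondecreasing. Choosing $p$ with $j<hp\le j+h$, we get

$$M_{j+1}\le2\Lambda'(j+b)M_j,\qquad b=2h+(3\delta/\varepsilon)\log d.$$

Since $M_0=d$, the binomial series yields $\mathbb E\,\mathrm{tr}\,e^{\beta Z}\le d(1-2\Lambda'\beta)^{-b}$ for $0<2\Lambda'\beta<1$. Take $\beta=1/(2\Lambda'+2\varepsilon)$. As $\Lambda'+\varepsilon\le4$, Markov's inequality gives

$$\mathbb P\{\|Z\|\ge2(\Lambda+4\varepsilon)\log d\}\le d^{-\varepsilon/4}(4/\varepsilon)^b=(4/\varepsilon)^{2h}d^{-\varepsilon/8}.$$

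Finally, $\|X\|=\|Z\|^{h/2}$ and $\Lambda\le1$. Since $\varepsilon$ was arbitrary, (5) follows. ∎

## APPENDIX C
## PROOF OF THEOREM 2

### A. Proof of Proposition 3

We have $\|T_j\|_F^2=\|T_{j-1}\|_F^2-a_j^2$, with $|a_j|\ge\gamma$ and $\|T\|_F^2\le d$. Hence there are at most $d/\gamma^2$ subtractions.

Let $U_j$ be the $d\times d^3$ unfolding of $T_j$, and put $\Gamma_j=U_jU_j^T$, so that $\Gamma_0\preceq I$. Let $r_j$ be the final value of $r$ in step *(G)*. Then

$$\Gamma_j=\Gamma_{j-1}-a_j^2w_jw_j^T-a_j(r_jw_j^T+w_jr_j^T)\preceq\Gamma_{j-1}-\tfrac12a_j^2w_jw_j^T+2r_jr_j^T.$$

Since $2\sum_i\|r_i\|^2\le1$, summation gives

$$\Gamma_j+\tfrac12\sum_{i\le j}a_i^2w_iw_i^T\preceq2I.$$

This proves (6), and also $\lambda(T_j)\le\sqrt2$.

On the great circle used in step *(G)*, $f_{j-1}$ is a trigonometric polynomial of degree four bounded by $\sqrt2$. Its derivative at $w$ has modulus $4\|r\|$. By Bernstein's inequality, its second derivative is at most $16\sqrt2$ in modulus. Each line search therefore increases $|f_{j-1}|$ by at least $\|r\|^2/3$, and there are at most $9d/\gamma^2$ of them.

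By (6), the tensor $\sum_{i\le j}a_iw_i^{\otimes4}$ has the form (7), where $G$ has rows $a_iw_i^T/2$ and $c$ is diagonal with entries $16/a_i^3$. Hence $K(T_j)\le17/\gamma^3$.

Apply Theorem 1 with accuracy $\gamma^4/17$. Conditionally on the past, each run comes within $\gamma$ of $\lambda(T_j)$ with probability at least $c\,d^{-1-\gamma/2}$, where $c$ depends only on $\gamma$. The probability that some step *(S)* has no such run is at most $(1+d/\gamma^2)\exp(-c\,c_1d^{\gamma/2})$. This is below $0.01$ for all $d$ if $c_1(\gamma)$ is large. Outside this event, the stopping rule gives $\lambda(T_m)\le2\gamma$. ∎

### B. Proof of Theorem 2

Inequality (6) implies

$$\sum_jw_jw_j^T\preceq\frac4{\gamma^2}I,\qquad\sum_j|a_j|\,w_jw_j^T\preceq\frac4\gamma I.\tag{19}$$

The degrees of the graph are thus bounded in terms of $\gamma$. There are $O_\gamma(d)$ connected sets of the allowed size, which bounds $|\mathcal L|$. The cost follows from Proposition 3.

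Assume $\lambda(T_m)\le2\gamma$, and let $w$ be a local maximizer with $\mu=|f(w)|\ge\varepsilon$. Changing all signs if necessary, take $f(w)=\mu$. The first- and second-order conditions read

$$C(w)w=\mu w,\qquad v^TC(w)v\le\tfrac\mu3\|v\|^2\quad\text{for }v\perp w.\tag{20}$$

Let $S=\{j:|w_j^Tw|\ge\gamma/2\}$. By (19), $|S|\le16/\gamma^4$. Let $S_\alpha$ be the connected components of $S$, and put

$$C_\alpha=\sum_{j\in S_\alpha}a_j(w_j^Tw)^2\,w_jw_j^T.$$

The residual $T_m$ contributes at most $2\gamma$ to $C(w)$. By (19), the indices outside $S$ contribute at most $\gamma$. Moreover, no edge joins two different components. Therefore

$$\Big\|C(w)-\sum_\alpha C_\alpha\Big\|\le3\gamma,\qquad\sum_{\alpha\ne\beta}\|C_\alpha C_\beta\|\le\frac{\gamma^4}{16}\Big(\frac4\gamma\Big)^2=\gamma^2.\tag{21}$$

Let $C_\alpha^+$ be the positive part of $C_\alpha$, and set $Y=\sum C_\alpha^+$ and $\theta=\max\|C_\alpha^+\|$. Since $\|C_\alpha^+C_\beta^+\|\le\|C_\alpha C_\beta\|$, we have $Y^2\preceq\theta Y+\gamma^2I$, and so $\|Y\|\le\theta+\gamma$. On the other hand, $\|Y\|\ge w^TYw\ge\mu-3\gamma$. Thus $\theta\ge\mu-4\gamma\ge\gamma$.

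Choose $\alpha$ and a unit vector $v$ with $C_\alpha v=\theta v$ and $v^Tw\ge0$. This vector lies in the span of the $w_j$, $j\in S_\alpha$. Writing $v=C_\alpha v/\theta$, (21) gives $\sum_{\beta\ne\alpha}\|C_\beta v\|\le\gamma$. Hence $v^TC(w)v\ge\mu-8\gamma$. By (20),

$$v^TC(w)v\le\mu-\tfrac{2\mu}3\big(1-(v^Tw)^2\big).$$

It follows that $\|v-w\|^2\le24\gamma/\varepsilon\le\varepsilon^2/4$. Since $v$ is within $\varepsilon/2$ of $\mathcal L$, the theorem is proved. ∎

### C. Proof of Corollary 2

Let $g_0(w)$ be the coefficient of $s_i(n-p)$ in the output of a unit filter $w$. With the best gain, the mean square error is $x(w)=1-|g_0(w)|^2$, and $e=\min x$. The function $\varphi=\mathrm{sign}(\kappa_i)f/\kappa$ satisfies

$$|\varphi-k(1-x)^2|\le x^2.$$

If $e=0$, the Wiener filter is itself a local maximizer of $\varphi$. Otherwise put $x_0=e+2e^2/k\le5e/4$. Then

$$k(1-e)^2-k(1-x_0)^2=2e^2(2-e-x_0)>3e^2>e^2+x_0^2.$$

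So $\varphi$ is larger at the normalized Wiener filter than anywhere on $\{x=x_0\}$. Its maximum over $\{x\le x_0\}$ is therefore a local maximum on the sphere.

In both cases $\varphi\ge k(1-e)^2-e^2\ge k/2$ at this point, so $|f|\ge8\varepsilon\kappa\ge\varepsilon K$. Theorem 2 provides a filter of $\mathcal L$ within distance $\varepsilon$. The gain has modulus at most one, so the root mean square error increases by at most $\varepsilon$. ∎

## REFERENCES

[1] J. K. Tugnait, "Identification and deconvolution of multichannel linear non-Gaussian processes using higher order statistics and inverse filter criteria," *IEEE Trans. Signal Processing*, vol. 45, 1997.

[2] C. Simon, P. Loubaton, and C. Jutten, "Separation of a class of convolutive mixtures: a contrast function approach," *Signal Processing*, vol. 81, 2001.

[3] C. R. Johnson, Jr., *et al.*, "Blind equalization using the constant modulus criterion: a review," *Proc. IEEE*, vol. 86, 1998.

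[4] P. A. Regalia and M. Mboup, "Properties of some blind equalization criteria in noisy multiuser environments," *IEEE Trans. Signal Processing*, vol. 49, 2001.

[5] P. Schniter and C. R. Johnson, Jr., "Bounds for the MSE performance of constant modulus estimators," *IEEE Trans. Information Theory*, vol. 46, 2000.

[6] ——, "Sufficient conditions for the local convergence of constant modulus algorithms," *IEEE Trans. Signal Processing*, vol. 48, 2000.

[7] B. Jelonnek and K.-D. Kammeyer, "A closed-form solution to blind equalization," *Signal Processing*, vol. 36, 1994.

[8] M. Castella, S. Rhioui, E. Moreau, and J.-C. Pesquet, "Quadratic higher-order criteria for iterative blind separation of a MIMO convolutive mixture of sources," *IEEE Trans. Signal Processing*, vol. 55, 2007.

[9] M. Castella and E. Moreau, "New kurtosis optimization schemes for MISO equalization," *IEEE Trans. Signal Processing*, vol. 60, 2012.

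[10] Q. Qu, Y. Zhai, X. Li, Y. Zhang, and Z. Zhu, "Analysis of the optimization landscapes for overcomplete representation learning," arXiv:1912.02427.

[11] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[12] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," arXiv:1706.08672.

[13] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," arXiv:1205.4484.

[14] F. Brandão and A. Harrow, "Estimating operator norms using covering nets," arXiv:1509.05065.

[15] W. Fernandez de la Vega, M. Karpinski, R. Kannan, and S. Vempala, "Tensor decomposition and approximation schemes for constraint satisfaction problems," in *Proc. STOC*, 2005.

[16] B. Barak, J. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," arXiv:1312.6652.

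[17] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, 1938.

[18] V. Zarzoso and P. Comon, "Robust independent component analysis by iterative maximization of the kurtosis contrast with algebraic optimal step size," arXiv:1002.3684.

[19] A. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," arXiv:2412.18468.

[20] A. Bandeira, M. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[21] A. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, "Matrix concentration and equivalent operators on Fock spaces," arXiv:2610.01982.

[22] A. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[23] F. Brandão, M. Christandl, and J. Yard, "Faithful squashed entanglement," *Commun. Math. Phys.*, vol. 306, 2011.

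[24] F. Brandão and A. Harrow, "Quantum de Finetti theorems under local measurements with applications," arXiv:1210.6367.

[25] D. Petz, "Sufficient subalgebras and the relative entropy of states of a von Neumann algebra," *Commun. Math. Phys.*, vol. 105, 1986.

[26] K. Li and A. Winter, "Squashed entanglement, k-extendibility, quantum Markov chains, and recovery maps," *Found. Phys.*, vol. 48, 2018.

[27] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Information Theory*, vol. 55, 2009.

[28] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[29] T. Kato, "Notes on some inequalities for linear operators," *Math. Ann.*, vol. 125, 1952.
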